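# Gradient-Preserving Recurrent Networks Pass Every Finite-State Test, at an Exponential Price

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what a recurrent network gives up when its architecture rules out vanishing and exploding gradients. We first prove that a Vanilla RNN with an orthogonal recurrent matrix and the absolute value activation passes every finite-state test. It does so without gates, without delay and at all sequence lengths, while all its Jacobians through time are orthogonal. Over a fixed alphabet, $m$ states take dimension $O(m)$, and this is optimal. We then introduce the Linked-$k$-Bit (L$k$B) test, in which the memorized feature decides which feature is selected next. Vanilla RNN, PRU, GRU and LSTM pass it at dimension $O(k)$. Every network whose state update does not expand Euclidean distances needs dimension or precision exponential in $k$, whatever its nonlinearity, gates, depth or readout.

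## 1. Introduction

Recurrent neural networks (RNNs) are trained by propagating gradients through time, and these gradients tend to vanish or explode (Bengio et al., 1994; Pascanu et al., 2013). Two remedies are in common use. One adds gates to the network. The other constrains its state update to preserve lengths, or at least never to increase them.

Zhu et al. (2019) examined the first remedy independently of training. In their Flagged-1-Bit (F1B) test, a network must select a flagged bit from a stream and memorize it. They showed that gated models do this at state dimension 1, and that Vanilla RNN needs only dimension 2. They concluded that Vanilla RNN need not be the weaker model, and that repairing its gradients remains important. This leaves two questions. Can a network whose gradients are fully repaired still select, memorize and forget? If it can, does a modest increase in dimension still suffice?

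In this paper, we answer yes to the first question and no to the second.

For the first, we study a non-gated network whose Jacobians are exactly orthogonal. We prove that it passes every test that a finite automaton passes, at a dimension linear in the number of states. It also approximates every target with fading memory, uniformly in time. The network forgets by folding its state space, which merges distinct states without shrinking any derivative.

For the second, we construct the L$k$B test, in which a record is flagged when its tag equals the $k$-bit word currently in memory. The four models of Zhu et al. pass it at dimension $3k+O(1)$. The gradient-preserving network needs dimension between $2^{k-2}-1$ and $O(k2^k)$. Our main lower bound shows that the exponential cost is shared by all non-expansive networks. It persists when the network is deep, is tailored to the sequence length, has an arbitrary decoder, and uses polynomially many bits of precision.

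To our knowledge, neither the universality theorem nor such a lower bound for nonlinear non-expansive networks was known. Section 4 states the results and explains the mechanisms behind them. Complete proofs are in the Supplementary Material.

## 2. Recurrent Neural Networks

A recurrent network of state dimension $K$ is a system
$$s_t=F(s_{t-1},x_t),\qquad s_t\in\mathbb R^K .$$
Except in Theorem 3, the input $x_t$ is a letter of a finite alphabet $\Sigma$ in one-hot encoding. For a binary alphabet this is equivalent to feeding the bit itself. The norm $\|\cdot\|$ is Euclidean, $\sigma$ is the logistic function, and $\odot$ and $|\cdot|$ act element-wise.

**Vanilla RNN** has the update $s_t=\tanh(Us_{t-1}+Wx_t+b)$.

**PRU and GRU** have the update $s_t=z_t\odot\tilde s_t+(1-z_t)\odot s_{t-1}$. The gate $z_t$ and the candidate $\tilde s_t$ are obtained by applying $\sigma$ and $\tanh$, respectively, to affine functions of $(s_{t-1},x_t)$. In GRU the candidate sees $s_{t-1}$ through an additional reset gate.

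**LSTM** has the cell update $c_t=i_t\odot\tilde c_t+f_t\odot c_{t-1}$, with gates $i_t,f_t$. As in Zhu et al. (2019), the candidate $\tilde c_t$ may read $c_{t-1}$, and $c_t$ is regarded as the state.

**Isometric RNN** has the update
$$s_t=|Us_{t-1}+Wx_t+b|,\qquad U^{\mathsf T}U=I. \tag{1}$$
This is the DizzyRNN of Dorobantu et al. (2016). When no pre-activation is zero, the Jacobian of a step is a diagonal sign matrix times $U$. Hence $\partial s_t/\partial s_{t'}$ is orthogonal for all $t'<t$, and a back-propagated gradient keeps its norm exactly.

**Non-expansive networks** are all networks satisfying
$$\|F(s,x)-F(s',x)\|\le\|s-s'\|. \tag{2}$$
They include Isometric RNN, and Vanilla RNN with $\|U\|\le1$ and any 1-Lipschitz activation. They also include gated linear recurrences $s_t=A(x_t)s_{t-1}+b(x_t)$ with $\|A(x)\|\le1$.

### 2.1 Related Works

Unitary recurrent matrices were proposed by Arjovsky et al. (2016) and developed by Wisdom et al. (2016). Jing et al. (2019) argued that such networks have difficulty forgetting, and added gates to them. Kerg et al. (2019) relaxed orthogonality to gain expressivity. Emami et al. (2019) proved that every contractive ReLU RNN is equivalent to a unitary ReLU RNN of at most twice the dimension. That result concerns networks with fading memory, and inactive ReLU units still erase gradients.

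Anil et al. (2019) studied gradient-preserving activations in feedforward networks. Our switch mechanism uses the rotated form of the absolute value that appears there. The idea that folding can stand in for contraction goes back to the extension theorem of Brehm (1981). That theorem permits arbitrary piecewise isometries, whereas (1) permits one fixed matrix and one coordinate-wise fold per input.

Unconstrained threshold networks simulate $m$-state binary automata with $O(\sqrt m)$ neurons (Indyk, 1995; Horne & Hush, 1996). Stacks of linear recurrences with input-dependent matrices also simulate automata (Grazzi et al., 2025). Zubić et al. (2026) proved lower bounds on function composition for stacks whose recurrences are affine in the state. Our lower bound concerns a related pointer-following task and allows arbitrary nonlinear recurrences satisfying (2).

## 3. Linked-$k$-Bit Test

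**Definition 1 (L$k$B sample paths).** A sample path of $\mathrm{L}k\mathrm{B}(n)$ is any string of $2kn$ bits, fed to the network one bit at a time. It is read as $n$ records $(A_i,B_i)$, each a $k$-bit *tag* followed by a $k$-bit *payload*. The *stored word* is defined by $Q_0=0^k$ and
$$Q_i=\begin{cases}B_i,&\text{if }A_i=Q_{i-1},\\ Q_{i-1},&\text{otherwise.}\end{cases}$$
The path has label $+1$ if the first bit of $Q_n$ is 1, and label $-1$ otherwise.

*Table 1. A positive sample path with $k=2$ and $n=5$. Selected records are in bold.*

| $i$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $A_i$ | **00** | 01 | **10** | 00 | **01** |
| $B_i$ | **10** | 11 | **01** | 11 | **11** |
| $Q_i$ | 10 | 10 | 01 | 01 | 11 |

In F1B, the input announces which feature matters. In L$k$B, the network must consult its memory to find out.

**Definition 2 (Passing a test).** A *test* is a set of input words $w$ with labels $\ell(w)\in\{\pm1\}$. Let $s(w)$ be the state of a network after reading $w$ from its initial state. The network *passes* the test if its states are bounded and there are a unit vector $\beta$, a number $\gamma$ and a margin $\mu>0$ such that
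$$\ell(w)\,(\beta^{\mathsf T}s(w)+\gamma)\ge\mu\quad\text{for every labelled word }w.$$
A model passes at dimension $K$ if one of its networks of that dimension does.

The *L$k$B test* consists of the sample paths of $\mathrm{L}k\mathrm{B}(n)$ for all $n$. A test is an *$m$-state test* if its labels are computed by a deterministic automaton with $m$ states. Both F1B and L$k$B are finite-state tests.

Definition 2 asks for one network at all lengths, so it is stricter than the criterion of Zhu et al. For the main lower bound we use a much weaker requirement.

**Definition 3 (Separation).** Let $p$ be a positive integer. A network *separates* $\mathrm{L}k\mathrm{B}(n)$ *with precision $p$* if, for some $\mu>0$, all states reached on these paths have norm at most $2^p\mu$, and the final states of oppositely labelled paths are at least $\mu$ apart.

Up to an additive $O(\log K)$, the number $p$ counts the fixed-point bits per coordinate that suffice to tell the two classes apart. Some account of precision is necessary. Rescaling $s_t$ by $\lambda^{-t}$ turns any $\lambda$-Lipschitz network into a time-varying non-expansive one.

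## 4. Theoretical Analysis

### 4.1 Vanilla RNN and Gated RNN Models

**Theorem 1.** *The L$k$B test is a $k2^{k+2}$-state test. Vanilla RNN, PRU, GRU and LSTM pass it at state dimension $3k+O(1)$, with parameters bounded by an absolute constant.*

The networks keep the stored word in a shift register and compare it with each tag bit by bit. This is a standard threshold construction, and it serves as our baseline.

### 4.2 Isometric RNN

**Theorem 2.** *Isometric RNN passes every $m$-state test over $\Sigma$ at state dimension at most $13m(4|\Sigma|)^4$. The network can be chosen so that, along every input sequence, every Jacobian $\partial s_t/\partial s_{t'}$ exists and is orthogonal. Conversely, if a test labels all words and some non-expansive network passes it, then the test is finite-state.*

Thus, on tests that label all words, Isometric RNN is exactly as capable as the whole class of non-expansive networks, including the gated ones.

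For real inputs $x_t\in[-1,1]^d$, put $x_t=0$ for $t\le0$. A target $y_t$ has *fading memory* if it can be approximated to any accuracy, uniformly in $t$ and in the input, by a continuous function of a fixed number of most recent inputs.

**Theorem 3.** *For every target with fading memory and every $\varepsilon>0$, some Isometric RNN with bounded states has a linear readout within $\varepsilon$ of the target at all times and on all inputs.*

**Intuition of Theorem 2.** Represent an automaton state by a *token*, which is a block of ones in an otherwise zero vector. The network acts through the four mechanisms of Table 2.

*Table 2. Working mechanisms of Isometric RNN. Each takes one step.*

| Mechanism | Condition | Effect | Comments |
|---|---|---|---|
| Stamp | entries of $v$ in $[-1,1]$ | $v\mapsto\epsilon(x)\odot v$ | Records the input as a sign pattern |
| Fold | none | $v\mapsto\lvert v-c\rvert$ | Erases a sign pattern |
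| Switch | $z'=z+b(x)$ has $\lvert z'\rvert\ge\lvert v\rvert$ | $(z,v)\mapsto(\lvert z'\rvert,\operatorname{sign}(z')\odot v)$ | Passes signs between registers |
| Merge | orthogonal arguments of equal norm | any many-to-one relabelling | Performs a transition |

*Feature loading.* Orthogonal sign patterns on the token make all pairs of a state and an input word orthogonal to each other.

*Forgetting.* Pairs that lead to the same state are rotated onto distinct rows of one Hadamard matrix. The absolute value sends all these rows to the same vector. Pairs that lead to different states keep their full distance, so memory does not fade.

*Keeping pace.* These operations take several steps, and new inputs arrive meanwhile. The network therefore runs four staggered tokens, each absorbing four letters in four steps. Two cyclic buffers hold the recent letters and are folded clean after use.

Theorem 3 uses folding in a simpler way. An old input passes through $J$ folds, which reduce its range by a factor $2^J$ and leave its derivative at $\pm1$.

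### 4.3 Non-Expansive Models

**Theorem 4.** *A non-expansive network that passes the L$k$B test has state dimension $K\ge2^{k-2}-1$. For every $m$, some $m$-state test over two letters requires $K\ge\lfloor m/2\rfloor-1$ of every non-expansive network.*

The linear dependence on $m$ in Theorem 2 is therefore optimal. By Theorems 1, 2 and 4, the dimension that Isometric RNN needs for L$k$B is $2^k$ up to a factor $O(k)$.

Theorem 4 relies on a linear classifier and a margin independent of $n$. The next theorem removes both assumptions.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let a network of state dimension $K$, whose update may depend on $t$ and $n$, separate $\mathrm{L}k\mathrm{B}(n)$ with precision $p$. Suppose that step $t$ is $\lambda_t$-Lipschitz in the state, with $\lambda_t\ge1$, and put $P=p+\lceil\sum_t\log_2\lambda_t\rceil$. Then*
$$2^k\le C\,K(K+P)\qquad\text{or}\qquad n\le C\,K^2P(K+P).$$
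*In particular, every non-expansive network that separates $\mathrm{L}k\mathrm{B}(n)$ satisfies*
$$Kp=\Omega\big(\min\{2^{k/2},\,n^{1/3}\}\big).$$

At $n=2^k$, non-expansive networks need $Kp=2^{\Omega(k)}$. The networks of Theorem 1 have $Kp=O(k\log k)$.

At constant dimension the theorem gives $p=\Omega(\min\{2^k,\sqrt n\})$. Section E gives a time-varying non-expansive network with $K=2$ and $p=O(k\sqrt n)$, so this square root cannot be improved.

**Intuition of Theorem 5.** Follow a cluster of runs that store different words and receive the same inputs. Their distances can only decrease. If some input decreases them noticeably, feed that input.

Otherwise every input moves the cluster almost rigidly. There are far fewer distinguishable rigid motions than ways to rewrite the stored words. Many different inputs must then bring different words to nearly the same place, and these runs form a much smaller cluster.

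In both cases we obtain a smaller cluster. Repeating the step eventually exhausts the precision.

Deep architectures usually constrain each layer separately and allow amplification between layers. This does not avoid the bound.

**Corollary 6.** *Consider a stack of $d$ recurrent layers of total state dimension $K$. Suppose that the update of each layer is non-expansive in its own previous state and $\Lambda$-Lipschitz, with $\Lambda\ge1$, in the current state of each lower layer. If the stack separates $\mathrm{L}k\mathrm{B}(n)$ with precision $p$, then*
$$K\big(p+d\log_2(8\Lambda kn)\big)=\Omega\big(\min\{2^{k/2},\,n^{1/3}\}\big).$$

## 5. Concluding Remarks

Exact gradient preservation is compatible with selecting, memorizing and forgetting features, and it needs no gates. When the input dictates the selection, it can also be inexpensive. For example, $k$ bits with separate flag streams need only dimension $O(k)$, by running $k$ networks from Theorem 2 side by side.

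The cost appears when the memory dictates the selection and the selection rewrites the memory. An ordinary RNN can copy and amplify what it stores. A non-expansive network cannot, and on the L$k$B test it pays exponentially. Repairing gradients by a Euclidean norm constraint thus removes the small dimension overhead that Zhu et al. observed for F1B.

These results concern representation only. We do not claim that gradient descent finds the networks of Theorem 2, and we have not optimized the constants. It remains open whether Theorem 5 holds with a constant error probability under a natural input distribution. Its proof also depends on Euclidean geometry, which suggests studying recurrent networks constrained in other norms.

## Supplementary Material

### A. Proof of Theorem 1

Consider a machine with the following state bits:

- a one-hot clock $h_1,\dots,h_{2k}$, giving the position of the next bit in its record;
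- a phase bit $\phi$, equal to 1 when the next bit belongs to a payload;
- a register $r_1,\dots,r_k$ and a match bit $e$.

Initially $h_1=1$ and all other bits are 0. On input $x$, the clock shifts cyclically, $r'_j=r_{j+1}$ for $j<k$, and
$$\phi'=\phi\oplus h_k\oplus h_{2k},\qquad
r'_k=\begin{cases}x,&\phi=e=1,\\ r_1,&\text{otherwise,}\end{cases}\qquad
e'=\begin{cases}e,&\phi=1,\\ (e\vee h_1)\wedge[x=r_1],&\phi=0.\end{cases}$$
After the $i$th tag, the register has made one full rotation and $e=[A_i=Q_{i-1}]$. After the payload, the register holds $Q_i$. The clock determines the phase, so there are at most $2k\cdot2^k\cdot2$ states.

Each new bit is a Boolean function of at most five variables. Give it one neuron for each satisfying assignment of these variables. Ideally that neuron equals $+1$ if its assignment has just occurred and $-1$ otherwise. The bit is decoded as the sum of $(1+s_i)/2$ over its at most 32 neurons. All but three bits are copies and need one neuron, so $K=3k+O(1)$. Initialize the neurons to values $\pm1$ that encode the initial bits.

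The number $\nu$ of literals of an assignment that are violated is affine in the decoded bits and $x$. Give the corresponding neuron the pre-activation $20(1-2\nu)$. In the gated models, use this for the candidate, fix the update, reset and input gates at $\sigma(20)$, and fix the forget gate at $\sigma(-20)$.

Suppose every neuron is within $10^{-4}$ of its ideal value. Then every decoded bit is accurate to $0.002$, also after the reset gate, and $\nu$ is accurate to $0.01$. Each pre-activation has the correct sign and magnitude at least 19. In all four models the new neurons are again within $10^{-4}$ of their ideal values. The decoded bit $r_1$ gives a linear classifier with positive margin. ∎

### B. Proof of Theorem 2

#### B.1 Layers

Call a map of the form
$$v\mapsto V\,|Uv+b(x)|+c$$
a *layer*, where $U,V$ are orthogonal, $c$ is constant, and $b$ is any function of the input letter. If $v_t$ evolves by a fixed layer, then $s_t=V^{\mathsf T}(v_t-c)$ satisfies
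$$s_t=|UVs_{t-1}+Uc+b(x_t)|,$$
which has the form (1). It therefore suffices to construct a layer. Applying layers to disjoint groups of coordinates that cover the state, and then permuting the coordinates, again gives a layer.

Fold is a layer by definition. Stamp is a layer because $|v+\epsilon|-1=\epsilon v$ for $\epsilon=\pm1$ and $|v|\le1$.

For Switch, apply the orthogonal involution
$$R(z',v)=\tfrac1{\sqrt2}(z'+v,\;z'-v)$$
to each pair of coordinates, take absolute values, and apply $R$ again. If $z'\ge|v|$, both entries of $R(z',v)$ are nonnegative and the result is $(z',v)$. If $z'\le-|v|$, both are nonpositive and the result is $(-z',-v)$.

#### B.2 Tokens and merging

Write $qw$ for the automaton state reached from $q$ on the word $w$, and $\ell(q)$ for the label of $q$. Add a blank letter that fixes every state. It is used only to define the initial state of the network.

Let $r$ be least with $2^{r-1}\ge|\Sigma|+1$. Identify the letters, including the blank, with distinct **nonzero** vectors of $\mathbb F_2^r$. Put $H=2^{4r}$. Then $H\le(4|\Sigma|)^4$, and there are at most $H/16$ words of length four.

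A *register* has $mH$ coordinates, indexed by pairs $(q,j)$ with $j=(j_1,\dots,j_4)\in(\mathbb F_2^r)^4$. Let $e_q$ be the indicator vector of the coordinates $(q,\cdot)$. Define the sign vectors
$$\epsilon_i(x)_{(q,j)}=(-1)^{x\cdot j_i},\qquad \chi(w_1\cdots w_i)=\epsilon_1(w_1)\odot\cdots\odot\epsilon_i(w_i)\quad(i\le4).$$
For the empty word, $\chi$ is the all-ones vector $\mathbf 1$.

**Lemma 1 (Merge).** *There is an input-independent layer on one register that maps $e_q\odot\chi(w)$ to $e_{qw}$ for every state $q$ and every word $w$ of length four.*

*Proof.* By orthogonality of characters, the vectors $e_q\odot\chi(w)$ are pairwise orthogonal with norm $\sqrt H$.

For each state $q'$, let $n_{q'}\ge1$ count the pairs $(q,w)$ with $qw=q'$. Let $h_{q'}$ be the least power of two that is at least $n_{q'}$. Since $\sum h_{q'}\le2\sum n_{q'}\le mH/8$, we may reserve disjoint blocks of $h_{q'}$ coordinates.

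To the pairs leading to $q'$, assign distinct rows of a Hadamard matrix of order $h_{q'}$, placed in the block of $q'$ and scaled by $\sqrt{H/h_{q'}}$. All the assigned vectors are pairwise orthogonal with norm $\sqrt H$. Hence an orthogonal matrix $U$ sends each $e_q\odot\chi(w)$ to its assigned vector.

Taking absolute values gives $\sqrt{H/h_{q'}}$ times the indicator of the block of $q'$. These $m$ vectors are pairwise orthogonal with norm $\sqrt H$, so an orthogonal matrix $V$ sends them to the vectors $e_{q'}$. ∎

#### B.3 The network

For a word $w=w_1w_2w_3$, the vector $\chi(w_1w_2)+\epsilon_3(w_3)+\mathbf 1$ has entries in $\{-1,1,3\}$. Checking the four sign combinations shows that its sign vector is
$$\pi(w)=\tfrac12\big(\mathbf 1+\chi(w_1w_2)+\epsilon_3(w_3)-\chi(w)\big). \tag{3}$$

Let $q_t$ be the automaton state at time $t$. For $t\le0$, let $x_t$ be blank and let $q_t$ be the start state. The network has thirteen registers, whose contents at time $t$ are as follows.

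| Register | Content at time $t$ |
|---|---|
| $Y_i$, $0\le i\le2$ | $\chi(x_{t-i+1}\cdots x_t)$ |
| $Y_3$ | a vector with entries in $\{1,3\}$ |
| $Z_i$, $0\le i\le4$ | $\chi(x_{t-i+1}\cdots x_t)$ |
| $T_0$ | $e_{q_{t-2}}$ |
| $T_1$ | $e_{q_{t-3}}\odot\pi(x_{t-2}x_{t-1}x_t)$ |
| $T_2$ | $e_{q_{t-4}}$ |
| $T_3$ | $e_{q_{t-5}}\odot\chi(x_{t-4}\cdots x_{t-1})$ |

Initialize the registers according to this table at $t=0$, with $Y_3=\mathbf 1$. On the next input $x$, perform simultaneously
$$\begin{aligned}
Y_i&\leftarrow\epsilon_i(x)\odot Y_{i-1}\quad(i=1,2), &\qquad Z_i&\leftarrow\epsilon_i(x)\odot Z_{i-1}\quad(1\le i\le4),\\
(Y_3,T_1)&\leftarrow\mathrm{Switch}(Y_2+\epsilon_3(x)+\mathbf 1,\;T_0), & (Z_0,T_3)&\leftarrow\mathrm{Switch}(Z_4,\;T_2),\\
Y_0&\leftarrow|Y_3-2\cdot\mathbf 1|, & T_2&\leftarrow|T_1|,\\
T_0&\leftarrow\mathrm{Merge}(T_3).
\end{aligned}$$
Each register occurs exactly once on the right and once on the left, so the whole update is one layer.

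Suppose the table holds at time $t$. Every stamped vector has entries $\pm1$. In each Switch, the first argument has entries of magnitude at least 1 and the second has entries of magnitude at most 1. Thus all mechanisms act as in Table 2.

Substitution now gives the table at time $t+1$. In particular, $Y_0$ and $Z_0$ return to $\mathbf 1$, and Lemma 1 gives $T_0=e_{q_{t-1}}$. By induction the table holds at all times, and so the states are bounded.

#### B.4 Readout and gradients

Let $w'$ have length three. Since letters are nonzero vectors, the character $\chi(w')$ differs from the first three characters in (3). Therefore
$$\langle T_1,\;e_q\odot\chi(w')\rangle=\begin{cases}-H/2,&(q,w')=(q_{t-3},\,x_{t-2}x_{t-1}x_t),\\0,&\text{otherwise.}\end{cases}$$
It follows that
$$-\frac2H\sum_{q,w'}\ell(qw')\,\langle T_1,\;e_q\odot\chi(w')\rangle=\ell(q_t).$$
The left side is an affine function of $s_t$, so the network passes the test.

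Some pre-activations in this construction are zero, and we remove these zeros by perturbing $s_0$. Fix an input word and a choice of signs at all earlier steps. Each pre-activation is then an affine function of $s_0$ with gradient of norm one, so it vanishes on a hyperplane. There are countably many such hyperplanes.

Choose $s_0$ outside all of them and sufficiently close to the constructed initial state. No pre-activation is then ever zero, so all Jacobians exist and are orthogonal. By (2) the perturbation never grows, so the network still passes.

#### B.5 The converse

We use the compactness argument of Rabin (1963). Let a non-expansive network pass with margin $\mu$. If $\|s(u)-s(v)\|<2\mu$, then $\|s(uw)-s(vw)\|<2\mu$ for every $w$, and hence $\ell(uw)=\ell(vw)$. The bounded set of states is covered by finitely many sets of diameter less than $2\mu$. The labelling therefore has finitely many Myhill–Nerode classes. ∎

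### C. Proof of Theorem 3

Linear combinations of functions $g(a^{\mathsf T}x+b)$ are uniformly dense in the continuous functions on a cube whenever $g$ is continuous and not a polynomial (Leshno et al., 1993). Take $g=|\cdot|$. Since networks can be placed side by side, it suffices to approximate one target
$$y_t=\Big|\,b+\sum_{i=1}^L a_i^{\mathsf T}x_{t-L+i}\Big|,\qquad L\ge2.$$

Choose $D>1+|b|+\sum_i\|a_i\|_1$, and choose $J\ge1$ with $\eta:=D2^{-J}\le\min\{1,\varepsilon\}$. Use a cycle of $L+J$ neurons:
$$\begin{aligned}
v_1&\leftarrow|v_{L+J}+D+b+a_1^{\mathsf T}x|, &\qquad v_i&\leftarrow|v_{i-1}+a_i^{\mathsf T}x|\quad(1<i<L),\\
v_L&\leftarrow|v_{L-1}-D+a_L^{\mathsf T}x|, & v_{L+j}&\leftarrow|v_{L+j-1}-D2^{-j}|\quad(1\le j\le J).
\end{aligned}$$
The recurrent matrix is a permutation matrix. Start with $v_i=D+b$ for $i<L$, with $v_L=|b|$, and with the other neurons zero. The following statements hold by induction on $t$.

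- For $i<L$, the value $v_i$ equals $D+b+\sum_{l\le i}a_l^{\mathsf T}x_{t-i+l}$ plus a remainder in $[0,\eta]$. This quantity is positive, so the absolute value leaves it unchanged.
- We have $|v_L-y_t|\le\eta$.
- For $0\le j\le J$, we have $v_{L+j}\in[0,D2^{-j}]$.

Thus the states are bounded and $v_L$ is the required readout. ∎

### D. Proof of Theorem 4

**Lemma 2 (Steering).** *Let $u_1,\dots,u_M,y_1,\dots,y_M$ be distinct $k$-bit words. For every $a$, the record sequence $(u_1,y_1),\dots,(u_M,y_M)$ changes the stored word $u_a$ into $y_a$.*

*Proof.* Only the $a$th tag equals $u_a$, and no tag equals $y_a$. ∎

Let a non-expansive network pass the L$k$B test with margin $\mu$, and suppose $M:=K+2\le2^{k-2}$. Take states $s_1,\dots,s_M$ reached at record boundaries with distinct stored words. Such states exist because one record can produce any word.

Any $K+2$ points of $\mathbb R^K$ are affinely dependent, so there are coefficients with
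$$\sum_a\alpha_as_a=0,\qquad\sum_a\alpha_a=0,\qquad\sum_a|\alpha_a|=1.$$
Each value of the first bit is shared by at least $2M$ words. By Lemma 2, a common continuation leads to states $s'_a$ that again store distinct words, with label $+1$ exactly when $\alpha_a\ge0$. Then
$$\Big\|\sum_a\alpha_as'_a\Big\|\ge\sum_a\alpha_a(\beta^{\mathsf T}s'_a+\gamma)\ge\mu .$$

Put $\Delta_{ab}=\|s_a-s_b\|^2-\|s'_a-s'_b\|^2$, which is nonnegative by (2). Since the coefficients sum to zero, any points $v_a$ satisfy
$$\Big\|\sum_a\alpha_av_a\Big\|^2=-\sum_{a<b}\alpha_a\alpha_b\|v_a-v_b\|^2 .$$
Applying this to both lists of states gives
$$\mu^2\le\sum_{a<b}\alpha_a\alpha_b\Delta_{ab}\le\sum_{a<b}\Delta_{ab}.$$
So the sum of squared distances falls by at least $\mu^2$. The step can be repeated indefinitely, which is impossible. This proves the first assertion.

For the second, let the two letters act on $m$ states as generators of the symmetric group, and give label $+1$ to exactly $\lfloor m/2\rfloor$ states. If $K+2\le\lfloor m/2\rfloor$, a common word sends any $K+2$ distinct states to distinct states with prescribed labels. The same argument applies. ∎

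### E. Proof of Theorem 5

Define the *size* $\rho$ of a list of points $s_1,\dots,s_M$ by
$$\rho^4=\frac1{M^2}\sum_{a,b}\|s_a-s_b\|^4 .$$
Write $\bar s$ for their mean. By Cauchy–Schwarz, $M^{-1}\sum_a\|s_a-\bar s\|^2\le\rho^2/2$.

We use the inequality of Powers and Størmer (1970): positive semidefinite matrices $G,G'$ satisfy
$$\|G^{1/2}-G'^{1/2}\|_F^2\le\|G-G'\|_*,$$
where $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms.

**Lemma 3 (Rigidity).** *Let $(s_a)$ and $(s'_a)$ be lists of $M$ points in $\mathbb R^K$, with sizes $\rho$ and $\rho'$. Suppose $\|s'_a-s'_b\|\le\|s_a-s_b\|$ for all $a,b$, and $\rho'^4\ge(1-\eta)\rho^4$. Then some orthogonal matrix $O$ satisfies*
$$\frac1M\sum_a\big\|s'_a-\bar s'-O(s_a-\bar s)\big\|^2\le\sqrt{K\eta/2}\;\rho^2 .$$

*Proof.* Let $X,X'$ be the $M\times K$ matrices whose rows are the centred points. Put $G=XX^{\mathsf T}$ and $G'=X'X'^{\mathsf T}$, and define $\Delta_{ab}$ as in Section D. For $u\ge v\ge0$ we have $(u-v)^2\le u^2-v^2$, so
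$$\|\Delta\|_F^2\le M^2(\rho^4-\rho'^4)\le\eta M^2\rho^4.$$

With the projection $\Pi=I-\mathbf 1\mathbf 1^{\mathsf T}/M$, we have $G-G'=-\frac12\Pi\Delta\Pi$. This matrix has rank at most $2K$. Hence
$$\|G-G'\|_*\le\sqrt{2K}\cdot\tfrac12\|\Delta\|_F\le M\sqrt{K\eta/2}\;\rho^2 .$$

The matrices $X^{\mathsf T}X'$ and $G^{1/2}G'^{1/2}$ have the same nonzero singular values, namely the square roots of the nonzero eigenvalues of $GG'$. Thus $\|X^{\mathsf T}X'\|_*\ge\operatorname{tr}(G^{1/2}G'^{1/2})$. By the singular value decomposition,
$$\min_O\|X'-XO^{\mathsf T}\|_F^2=\operatorname{tr}G+\operatorname{tr}G'-2\|X^{\mathsf T}X'\|_*\le\|G^{1/2}-G'^{1/2}\|_F^2 .$$
The Powers–Størmer inequality completes the proof. ∎

**Normalization.** Multiply the state at step $t$ by $\mu^{-1}\prod_{t'>t}\lambda_{t'}$. The resulting time-varying network is non-expansive. Its states have norm at most $2^P$, and oppositely labelled final states are at distance at least 1. Put
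$$N=2^k,\qquad M=18K(K+P),\qquad\eta=10^{-6}/K.$$
If $N<64M$, the first alternative of the theorem holds. Assume from now on that $N\ge64M$.

Time is now counted in records. A *cluster at time $i$* is a list of $M$ input prefixes, each of $i$ records, with distinct stored words. Its size is the size of the corresponding list of network states.

Consider two prefixes of the same length $i\le n-2$ with different stored words. By Lemma 2, two further common records give them opposite labels. Records of the form $(A,A)$ then keep these labels until time $n$. By non-expansiveness, the two states at time $i$ are at distance at least 1. Consequently every cluster at a time $i\le n-2$ satisfies
$$\tfrac12\le\rho^4\le2^{4P+4}. \tag{4}$$

**Lemma 4 (Shrinking).** *If there is a cluster of size $\rho$ at time $i$, and $i+M\le n-2$, then there is a cluster at time $i+M$ whose size $\rho'$ satisfies $\rho'^4\le(1-\eta)\rho^4$.*

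*Proof.* Suppose not. A cluster whose states lie in a ball of radius $\rho/8$ has size at most $\rho/4$. Hence the following holds.

$(\ast)$ For every ball of radius $\rho/8$, the prefixes of $i+M$ records whose states lie in that ball have fewer than $M$ distinct stored words.

Let the given cluster have states $s_a$ and stored words $u_a$. Call $y=(y_1,\dots,y_M)$ *admissible* if its entries are distinct words outside $\{u_1,\dots,u_M\}$. There are at least $(N-2M)^M\ge(N/2)^M$ admissible lists. We now bound their number from above.

By Lemma 2, each admissible $y$ yields a cluster at time $i+M$, with stored words $y_a$ and states $s_a(y)$. It arises from a common continuation, so no distance has increased. By our supposition, Lemma 3 applies. Since $\sqrt{K\eta/2}\le32^{-2}$, there are an orthogonal matrix $O_y$ and a vector $c_y$ with $\|c_y\|\le2^P$ such that the root mean square over $a$ of
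$$\|s_a(y)-c_y-O_y(s_a-\bar s)\|$$
is at most $\rho/32$.

A subset of the unit ball of a $D$-dimensional normed space has a $\delta$-net of at most $(1+2/\delta)^D$ points. Fix a $1/64$-net of the orthogonal matrices in operator norm, with at most $2^{8K^2}$ points. Fix also a $1/128$-net of the ball of radius $2^P$, with at most $2^{K(P+9)}$ points.

Replace $O_y$ and $c_y$ by nearest net points $O$ and $c$. By (4) we have $\rho>1/2$, so each replacement adds at most $\rho/64$ to the root mean square error. That error is now at most $\rho/16$. By Markov's inequality, at least $M/2$ indices $a$ satisfy
$$\|s_a(y)-c-O(s_a-\bar s)\|\le\rho/8. \tag{5}$$

Assign to $y$ the pair $(O,c)$ and a set of exactly $M/2$ indices satisfying (5). There are at most $2^{8K^2+K(P+9)}\,2^M$ possible assignments.

Once the assignment is fixed, so is the ball in (5) for each chosen index. By $(\ast)$, each chosen entry $y_a$ then has fewer than $M$ possible values. Each other entry has at most $N$. Therefore
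$$(N/2)^M\le2^{8K^2+K(P+9)}\;2^M\,M^{M/2}N^{M/2}.$$
Rearranging and using $N\ge64M$ gives
$$2^M\le\Big(\frac N{16M}\Big)^{M/2}\le2^{8K^2+K(P+9)} .$$
But $8K^2+K(P+9)\le17K^2+KP<M$, a contradiction. ∎

**Conclusion.** We may assume $n\ge3$. There is a cluster at time 1, since the record $(0^k,B)$ stores any word $B$. Apply Lemma 4 a total of $J=\lfloor(n-3)/M\rfloor$ times. By (4),
$$\tfrac12\le e^{-\eta J}\,2^{4P+4},$$
so $J\le7P/\eta$. Hence
$$n\le(7P/\eta+1)M+3=O\big(K^2P(K+P)\big).$$
Since $K+P\le2KP$, the two alternatives imply $KP=\Omega(\min\{2^{k/2},n^{1/3}\})$. For a non-expansive network, $P=p$. ∎

**Sharpness at constant dimension.** Put $h=\lceil\sqrt n\rceil$ and $a_j=N^{h-j}$. Split the records into at most $h$ blocks of at most $h$ records, numbered from $j=0$.

During block $j$, use the state $(a_jQ,\;a_0Y)\in\mathbb R^2$. Here $Q\in\{0,\dots,N-1\}$ is the word stored at the start of the block, and $Y=\sum_i2^{i-1}\xi_i$ lists the bits $\xi_i$ read so far in the block. Every step but the last is a translation. The last step maps the state to $(a_{j+1}Q',0)$, where $Q'$ is the new stored word.

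Before this last step, distinct states are at least $a_j$ apart. Their images are less than $Na_{j+1}=a_j$ apart. The step is therefore non-expansive on these states, and it extends to a non-expansive map of $\mathbb R^2$ by Kirszbraun's theorem. Oppositely labelled final states are at least 1 apart, and all states have norm at most $2N^{3h}$. Hence $p=O(k\sqrt n)$.

### F. Proof of Corollary 6

Compare two runs that receive the same input letter. Let $\delta_l$ and $\delta'_l$ be their distances in layer $l$ before and after the step. The hypothesis gives
$$\delta'_l\le\delta_l+\Lambda\sum_{j<l}\delta'_j .$$

Let $T=2kn$ and $\theta=1/(4\Lambda T)$. Rescale layer $l$ by $\theta^{l-1}$, and write $\tilde\delta,\tilde\delta'$ for the vectors of rescaled distances. Then
$$\tilde\delta'_l\le\tilde\delta_l+\Lambda\sum_{j<l}\theta^{l-j}\tilde\delta'_j .$$
Since $\sum_{i\ge1}\theta^i\le2\theta$, the triangle inequality gives
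$$\|\tilde\delta'\|\le\|\tilde\delta\|+\frac1{2T}\|\tilde\delta'\| .$$

Each step of the rescaled stack is thus $(1-\frac1{2T})^{-1}$-Lipschitz, and the product of these constants over $T$ steps is at most 2. Rescaling does not increase norms, and it multiplies the final separation by at least $\theta^{d-1}$. Theorem 5 applies with
$$P\le p+\lceil(d-1)\log_2(8\Lambda kn)\rceil+1,$$
which gives the claim. ∎
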